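# Upcrossing inequalities and almost everywhere convergence for maximal monotone operators in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$. We study the pointwise behavior of the resolvents, formed with the duality mapping $u\mapsto|u|^{p-2}u$, of a maximal monotone operator from $L^p$ into its dual which has a zero. For nonlinear Dirichlet operators we prove an upcrossing inequality, integrated over the levels, with the best constant. It yields a jump inequality of Lépingle–Bourgain type with the optimal exponent $\max\{2,p\}$. For the larger class of order monotone operators we prove a maximal inequality and almost everywhere convergence of the resolvents. For regular parameters, the corresponding Kohsaka–Takahashi iteration also converges almost everywhere. In the minimization of nonlinear Dirichlet forms with regular parameters, including the weights $1/n$, the jump inequality holds for the proximal iterates themselves.

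## 1. Introduction

Let $E$ be a real Banach space and consider the inclusion $0\in Tz$, where $T\subset E\times E^*$ is maximal monotone. Convex minimization problems and monotone variational inequalities are of this form. Kamimura and Takahashi [13] solved it in Hilbert spaces by an anchored proximal point algorithm. Taking convex combinations in the dual space, as in Censor and Reich [8], Kohsaka and Takahashi obtained the following result.

**Theorem 1.1** (Kohsaka and Takahashi [14]). *Suppose that $E$ is smooth and uniformly convex, with normalized duality mapping $J$, and that $T$ has a zero. Write $J_r=(J+rT)^{-1}J$. Starting from $x_1=x$, put*

$$y_n=J_{r_n}x_n,\qquad x_{n+1}=J^{-1}\big(\alpha_{n+1}Jx+(1-\alpha_{n+1})Jy_n\big).\tag{1.1}$$

*If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<r_n\to\infty$, then $x_n$ tends in norm to the generalized projection $Px$ of $x$ onto $T^{-1}0$.*

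When $E=L^p$, the approximations are functions. Norm convergence does not say whether their values converge, or how often those values oscillate. For martingales, these questions are answered by Doob's maximal and upcrossing inequalities [10] and by the following theorem. Here $N_\varepsilon$ is the number of successive jumps larger than $\varepsilon$, and $V_\sigma$ is the $\sigma$-variation.

**Theorem 1.2** (Lépingle [18], Pisier and Xu [23], Bourgain [6]). *If $1<p<\infty$ and $\sigma>2$, every real martingale $(h_n)$ satisfies*

$$\sup_{\varepsilon>0}\|\varepsilon N_\varepsilon^{1/2}\|_p+\|V_\sigma\|_p\le C_{p,\sigma}\sup_n\|h_n\|_p.$$

There is a parallel theory for averages of linear operators; see Akcoglu [1], Bishop [5] and [6, 11, 21]. Much less is known without linearity. Andô and Amemiya [2] and Landers and Rogge [17] proved pointwise convergence for certain nested families of nonlinear projections. Krengel [16] showed that the pointwise ergodic theorem fails for Cesàro means of order preserving nonexpansive mappings. Wittmann [27] obtained a positive result for a different mean under $L^1$ and $L^\infty$ contractivity assumptions; see also [12, 22].

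In this paper we take $E=L^p$ and use the duality mapping with gauge $t^{p-1}$, namely

$$Ju=j\circ u,\qquad j(t)=|t|^{p-2}t.$$

It differs from the normalized one by the factor $\|u\|^{p-2}$. From now on, $J_r$, $P$ and (1.1) refer to this $J$, and $D$ denotes its Bregman distance.

Our main result (Theorem 4.1) concerns maximal monotone operators which have a zero and satisfy the weak maximum principle (2.7) below. If $U^+(a,b)$ is the number of upcrossings of $[a,b]$ by $r\mapsto J_rx(\omega)$, then

$$\int_{\mathbb R}\big(j(a+\varepsilon)-j(a)\big)\int_\Omega U^+(a,a+\varepsilon)\,d\mu\,da\le D(Px,x)\qquad(\varepsilon>0).\tag{1.2}$$

The operator may be set-valued, and it need not be homogeneous or a subdifferential. From (1.2) we deduce a jump inequality with exponent $\max\{2,p\}$ and a weak type variation inequality. The constant in (1.2) and the jump exponent are optimal. Doob's estimate for a single interval is false in this setting.

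Section 3 proves a maximal inequality and almost everywhere convergence under a weaker order assumption. Section 5 treats convex minimization and variational inequalities. Our results on (1.1) require more regular parameters than Theorem 1.1, and we prove the jump inequality for the iterates only in the minimization case.

The method is to add dry friction to the resolvent equation and to solve it backwards in $r$, starting from a zero of $T$. Monotonicity bounds the work done by the friction, and the maximum principle keeps the new curve uniformly close to the resolvents. Incremental friction problems and the play operator come from the theory of hysteresis [15, 20]. Estimating jumps and crossings through uniform approximation by paths of bounded variation is an idea found in [19, 21, 23].

## 2. Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and put

$$1<p<\infty,\qquad q=\frac p{p-1},\qquad s=\max\{2,p\}.$$

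We write $\|\cdot\|$ for the norm of $L^p$ and $\langle u,\xi\rangle=\int u\xi\,d\mu$. Unless otherwise stated, $c,C>0$ depend only on $p$. Define

$$d(a,b)=\int_b^a(j(t)-j(b))\,dt=\frac{|a|^p}p-aj(b)+\frac{|b|^p}q,\qquad D(u,v)=\int d(u,v)\,d\mu.$$

Then

$$\langle y-v,Jw-Jy\rangle=D(v,w)-D(v,y)-D(y,w).\tag{2.1}$$

With $m(t)=|t|^{p/2}\operatorname{sgn}t$, homogeneity and compactness give the standard equivalences

$$d(a,b)\asymp(a-b)(j(a)-j(b))\asymp(|a|+|b|)^{p-2}|a-b|^2\asymp|m(a)-m(b)|^2.\tag{2.2}$$

Consequently, for some $C_0\ge1$,

$$D(u,w)\le C_0\big(D(u,v)+D(v,w)\big),\qquad |a|^p\le C\big(|b|^p+d(a,b)\big).\tag{2.3}$$

If $|a|,|b|\le M$, we also have

$$|j(a)-j(b)|\ge cM^{p-s}|a-b|^{s-1},\qquad d(a,b)\ge cM^{p-s}|a-b|^s.\tag{2.4}$$

Products containing $M^{p-s}$ are read as zero where $M=0$. For functions $h,M\ge0$ with $h=0$ on $\{M=0\}$, Hölder's inequality gives

$$\|h\|^s\le\|M\|^{s-p}\int M^{p-s}h^s\,d\mu.\tag{2.5}$$

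In particular, on each bounded subset of $L^p$, $\|u-v\|^s$ is at most a constant times $D(u,v)$.

On a nonempty closed convex set, $D(\cdot,x)$ has a unique minimizer $v$, the *generalized projection* of $x$. Every $w$ in that set satisfies

$$D(w,v)\le D(w,x)-D(v,x).\tag{2.6}$$

Let $T\subset L^p\times L^q$ be maximal monotone. The sets $T^{-1}0$ and $\overline{\operatorname{dom}T}$ are closed and convex [3]. We denote the generalized projections onto them by $P$ and $Q$, respectively. If $(w_n,w_n^*)\in T$, $w_n\rightharpoonup w$ and $w_n^*\to0$ in norm, then $0\in Tw$.

The next theorem combines Rockafellar's sum theorem with the surjectivity of coercive maximal monotone operators.

**Theorem 2.1** ([3, 26]). *If $\Phi:L^p\to\mathbb R$ is continuous and convex, and $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, then $T+\partial\Phi$ has a zero.*

Consider the condition

$$\big\langle(u-v-t)^+,u^*-v^*\big\rangle\ge0\qquad\text{for all }(u,u^*),(v,v^*)\in T.\tag{2.7}$$

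We call $T$ *order monotone* if (2.7) holds for $t=0$; this is the T-monotonicity of [7]. We call $T$ a *Dirichlet operator* if it holds for every constant $t\ge0$; compare [4, 9].

For a proper lower semicontinuous convex function $f$, the corresponding condition is

$$f(u-h)+f(v+h)\le f(u)+f(v),\qquad h=(u-v-t)^+,\quad u,v\in L^p.\tag{2.8}$$

The function is *submodular* if (2.8) holds for $t=0$, and a *nonlinear Dirichlet form* if it holds for all $t\ge0$. The operator $\partial f$ is maximal monotone [25], and adding two subgradient inequalities shows that (2.8) implies (2.7) for $\partial f$.

Sums and integrals of convex functions of the values $u(\omega)$ and of the differences $u(\omega)-u(\omega')$ satisfy (2.8) for all $t\ge0$. This is because $a\mapsto(a-t)^+$ is nondecreasing, is $1$-Lipschitz and vanishes at $0$. Other standard examples are the total variation and the energies $\int|\nabla u|^\ell$, $\ell>1$, with or without obstacles.

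All these conditions are preserved by the *reflection* which replaces $x$, $T$ and $f$ by $-x$, $-T(-\,\cdot)$ and $f(-\,\cdot)$.

Let $(h_t)$ be a real family indexed by a countable subset of $\mathbb R$. Consider chains $t_1<t_1'\le t_2<t_2'\le\dots\le t_n<t_n'$ of indices.

- $N_\varepsilon$ is the supremum of the lengths $n$ of chains with $|h_{t_i'}-h_{t_i}|>\varepsilon$ for all $i$.
- For $a<b$, $U^+(a,b)$ is the supremum of the lengths of chains with $h_{t_i}<a$ and $h_{t_i'}>b$ for all $i$. The number $U^-(a,b)$ of downcrossings is defined symmetrically.
- $V_\sigma$ is the supremum of $(\sum_i|h_{t_i'}-h_{t_i}|^\sigma)^{1/\sigma}$ over all chains.

We put

$$I_\varepsilon^\pm=\int_{\mathbb R}\big(j(a+\varepsilon)-j(a)\big)U^\pm(a,a+\varepsilon)\,da.$$

For families of functions, these quantities are formed pointwise. To avoid choosing representatives, in pointwise statements the resolvent parameter ranges over an arbitrary fixed countable subset of $(0,\infty)$. No constant depends on that subset.

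**Lemma 2.2.** *Let $\varepsilon>0$.*

(1) *If $h_k\le w_k\le h_k+\varepsilon$ for $0\le k\le n$, then*
$$I_\varepsilon^-(h)\le\sum_{k=1}^n\int_{w_k}^{w_k\vee w_{k-1}}\big(j(t)-j(t-\varepsilon)\big)\,dt.$$

(2) *If $|h_t|\le M$ for all $t$, then $M^{p-s}\varepsilon^sN_{2\varepsilon}\le C(I_\varepsilon^++I_\varepsilon^-)$.*

*Proof.* Each downcrossing of $[t-\varepsilon,t]$ by $h$ contains a step with $w_k\le t<w_{k-1}$. Integration in $t$ gives (1).

A jump larger than $2\varepsilon$ crosses $[a,a+\varepsilon]$ for a set of values $a$ of length at least $\varepsilon$. These intervals lie in $[-M,M]$, so (2) follows from (2.4). □

**Lemma 2.3.** *Let a countable family of functions be bounded in absolute value by $M$. Suppose that $\|M\|\le\kappa$ and that $\int M^{p-s}\varepsilon^sN_\varepsilon\,d\mu\le\kappa^p$ for all $\varepsilon>0$. Then, for all $\varepsilon,t>0$ and $\sigma>s$,*

$$\|\varepsilon N_\varepsilon^{1/s}\|\le\kappa,\qquad\mu\{V_\sigma>t\}\le C_{p,\sigma}(\kappa/t)^p.$$

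*Proof.* The first estimate follows from (2.5). It gives $\mu\{N_t\ge1\}\le(\kappa/t)^p$. On $\{N_t=0\}$, grouping the increments by size as in [6] yields

$$V_\sigma^{\sigma/s}\le\sum_{l\ge0}(2^{-l}t)^{\sigma/s}N_{2^{-l-1}t}^{1/s}.$$

The right side has norm at most $C_{p,\sigma}\kappa t^{\sigma/s-1}$. Chebyshev's inequality finishes the proof. □

## 3. Almost everywhere convergence theorems

In this section and the next, $T\subset L^p\times L^q$ is maximal monotone, $T^{-1}0\ne\emptyset$, and $x\in L^p$.

We introduce a parameter $0\le\eta<1$, whose nonzero values are needed only for Theorem 3.5. Put

$$\beta(\omega,t)=j(t)-j(x(\omega))-\eta\,|j(t)-j(x(\omega))|,\qquad G_\eta(w)=\int_\Omega\int_x^w\beta(t)\,dt\,d\mu,$$

where $\omega$ is suppressed in the second formula and below. Then $G:=G_0=D(\cdot,x)$ and $(1-\eta)G\le G_\eta\le(1+\eta)G$. Since $\beta-(1-\eta)j$ is nondecreasing,

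$$G_\eta(w)\ge G_\eta(v)+\langle w-v,\beta(v)\rangle+(1-\eta)D(w,v).\tag{3.1}$$

By Theorem 2.1 and strict monotonicity, for each $r>0$ there is a unique $u_r$ with $-\beta(u_r)/r\in Tu_r$. Let $z_\eta$ minimize $G_\eta$ on $T^{-1}0$. When $\eta=0$, we have $u_r=J_rx$ and $z_\eta=Px$.

The following lemma constructs the curve with friction. It uses no order assumption on $T$.

**Lemma 3.1.** *Let $\gamma(\omega,t)\le\beta(\omega,t)$ be measurable in $\omega$, and continuous and nondecreasing in $t$. Suppose that $|\gamma(\omega,t)|\le C|t|^{p-1}+g(\omega)$ for some $g\in L^q$. Let $0\le\lambda_0<\dots<\lambda_n$, and let $w_0$ and $\xi_0=\beta(w_0)$ satisfy $-\lambda_0\xi_0\in Tw_0$. Then, for $1\le k\le n$, there are $w_k\in L^p$ and $\xi_k\in L^q$ such that*

$$-\lambda_k\xi_k\in Tw_k,\qquad\gamma(w_k)\le\xi_k\le\beta(w_k),\qquad
\xi_k=\begin{cases}\beta(w_k)&\text{where }w_k>w_{k-1},\\ \gamma(w_k)&\text{where }w_k<w_{k-1}.\end{cases}\tag{3.2}$$

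*Moreover,*

$$G_\eta(w_n)+\sum_{k=1}^n\int_\Omega\int_{w_k}^{w_k\vee w_{k-1}}(\beta-\gamma)(t)\,dt\,d\mu\le G_\eta(w_0).\tag{3.3}$$

*If in addition $T$ is order monotone, then $w_k\ge u_{1/\lambda_k}$ for $k\ge1$.*

*Proof.* Suppose that $v=w_{k-1}$ has been found. Let $\varphi(\omega,t)$ equal $\int_v^t\beta$ for $t\ge v$ and $\int_v^t\gamma$ for $t\le v$. It is convex in $t$ because $\gamma\le\beta$. The functional $\Phi(w)=\int\varphi(w)\,d\mu$ is finite and continuous on $L^p$. It grows superlinearly, since $\Phi\ge G_\eta-G_\eta(v)$.

By Theorem 2.1 there are $w_k$ and $\xi_k\in\partial\Phi(w_k)$ with $-\lambda_k\xi_k\in Tw_k$. The subdifferential of $\Phi$ is computed pointwise, which gives (3.2).

Put $h=w_k-w_{k-1}$. Where $h>0$, we have $\xi_{k-1}\le\beta(w_{k-1})\le\xi_k$. Where $h<0$, we have $\xi_{k-1}\ge\gamma(w_{k-1})\ge\xi_k$. Hence the monotonicity of $T$ gives

$$\lambda_k\langle h,\xi_k\rangle\le\lambda_{k-1}\langle h,\xi_{k-1}\rangle\le\lambda_{k-1}\langle h,\xi_k\rangle.$$

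Since $\lambda_k>\lambda_{k-1}$, it follows that $\langle h,\xi_k\rangle\le0$.

As $\beta$ and $\gamma$ are nondecreasing, the last condition in (3.2) implies the pointwise inequality

$$(w_k-w_{k-1})\xi_k\ge\int_{w_{k-1}}^{w_k}\beta(t)\,dt+\int_{w_k}^{w_k\vee w_{k-1}}(\beta-\gamma)(t)\,dt.\tag{3.4}$$

Integrating and summing gives (3.3).

Finally, let $T$ be order monotone and $u=u_{1/\lambda_k}$. Then

$$0\le\langle(u-w_k)^+,\xi_k-\beta(u)\rangle\le\langle(u-w_k)^+,\beta(w_k)-\beta(u)\rangle.$$

Since $\beta$ is strictly increasing, $u\le w_k$. □

**Lemma 3.2.** *Let $T$ be order monotone, $\lambda_0\ge0$ and $-\lambda_0\beta(w_0)\in Tw_0$. Fix a strictly positive $g\in L^q$. For every nonempty finite set $F\subset(0,1/\lambda_0)$, where $1/0=\infty$, there is $(w,w^*)\in T$ with*

$$w\ge w_0\vee\max_{r\in F}u_r,\qquad G_\eta(w)\le G_\eta(w_0),\qquad|w^*|\le\frac{|\beta(w)|+g}{\min F}.$$

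*Proof.* Apply Lemma 3.1 to the reciprocals of the elements of $F$, with $\gamma=(\beta\wedge0)-g<0$. On $\{w_k<w_{k-1}\}$,

$$\lambda_k\xi_k=\lambda_k\gamma(w_k)<\lambda_{k-1}\gamma(w_k)\le\lambda_{k-1}\xi_{k-1}.$$

By order monotonicity this set is null. Thus $w_0\le\dots\le w_n$, and $(w_n,-\lambda_n\xi_n)$ has the required properties. □

**Lemma 3.3.** *If $T$ is order monotone, then $\|\sup_{r\ge R}(u_r-z_\eta)^+\|\to0$ as $R\to\infty$.*

*Proof.* Let $F_n\subset[n,\infty)$ be arbitrary nonempty finite sets. Apply Lemma 3.2 with $\lambda_0=0$ and $w_0=z_\eta$, and call the resulting pairs $(v_n,v_n^*)$.

Since $G_\eta(v_n)\le G_\eta(z_\eta)$, the sequence $(v_n)$ is bounded. Hence $v_n^*\to0$, and every weak cluster point of $(v_n)$ lies in $T^{-1}0$. The minimality of $z_\eta$ then gives

$$\liminf_n\langle v_n-z_\eta,\beta(z_\eta)\rangle\ge0.$$

By (3.1), $D(v_n,z_\eta)\to0$. Therefore

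$$\Big\|\max_{r\in F_n}(u_r-z_\eta)^+\Big\|\le\|v_n-z_\eta\|\to0.$$

As the sets $F_n$ were arbitrary, monotone convergence proves the assertion. □

**Theorem 3.4.** *Let $T$ be maximal monotone and order monotone, with $T^{-1}0\ne\emptyset$, and let $x\in L^p$. Then $\|\sup_r|J_rx|\|\le C(\|x\|+\|Px\|)$, and*

$$\lim_{R\to\infty}\Big\|\sup_{r\ge R}|J_rx-Px|\Big\|=0,\qquad\lim_{R\to0}\Big\|\sup_{r\le R}|J_rx-Qx|\Big\|=0.\tag{3.5}$$

*In particular, both limits hold almost everywhere. If $0\in T0$, then*

$$\Big\|\sup_r|J_rx|\Big\|\le p^{1/(p-1)}\|x\|.\tag{3.6}$$

*Proof.* Take $\eta=0$. With $w_0=Px$, Lemma 3.2 and (2.3) give a majorant of any finitely many resolvents with norm at most $C(\|x\|+\|Px\|)$. Reflection gives a minorant, and the first estimate follows. Lemma 3.3 and reflection give the first limit in (3.5).

If $0\in T0$, take $w_0=0$. Then $w\ge0$ and $G(w)\le G(0)$, so

$$\frac1p\|w\|^p\le\langle w,Jx\rangle\le\|w\|\,\|x^+\|^{p-1}.$$

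Thus $\|\sup_r(J_rx)^+\|^p\le p^q\|x^+\|^p$. Adding the reflected inequality gives (3.6).

For the second limit, let $(v,v^*)\in T$. Convexity and monotonicity give

$$G(J_Rx)-G(v)\le\langle J_Rx-v,JJ_Rx-Jx\rangle\le-R\langle J_Rx-v,v^*\rangle.$$

Hence $G(J_Rx)\to G(Qx)$ as $R\to0$. Apply Lemma 3.2 with $\lambda_0=1/R$ and $w_0=J_Rx$. The majorant $w$ lies in $\operatorname{dom}T$, so (2.6) yields

$$D(w,Qx)\le G(J_Rx)-G(Qx),$$

uniformly in $F$. Reflection completes the proof. □

We turn to the iteration (1.1). From now on we assume that

$$\alpha_1=1,\qquad0<\alpha_n\le1,\qquad\alpha_n\to0,\qquad r_n>0,\qquad\rho_n:=r_n/\alpha_n\to\infty.\tag{3.7}$$

The value of $\alpha_1$ does not enter (1.1). For $n\ge2$ there is $y_n^*\in Ty_n$ with

$$Jy_n+r_ny_n^*=\alpha_nJx+(1-\alpha_n)Jy_{n-1}.\tag{3.8}$$

We say that a sequence converges *dominatedly* if it converges almost everywhere and the supremum of its absolute values belongs to $L^p$. If $(y_n)$ converges dominatedly, then (1.1) and $\alpha_n\to0$ show that $(x_n)$ converges dominatedly to the same limit.

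**Theorem 3.5.** *Let $T$ be maximal monotone and order monotone, with $T^{-1}0\ne\emptyset$. Suppose, in addition to (3.7), that*

$$\frac{n\alpha_n}{\log n}\to\infty,\qquad\frac{\rho_{n+1}}{\rho_n}=1+O(1/n).\tag{3.9}$$

*Then $(x_n)$ and $(y_n)$ converge dominatedly to $Px$.*

For example, one may take $\alpha_n=n^{-a}$ and $r_n=n^b$, where $0<a<1$ and $b>-a$.

*Proof.* As in [14], monotonicity, (2.1) and convexity in the dual variable give

$$D(Px,y_n)\le D(Px,x_n)\le\alpha_nD(Px,x)+(1-\alpha_n)D(Px,y_{n-1}).$$

So $(y_n)$ is bounded. Fix $0<\eta<1$. The family $(u_r)$ is also bounded, since $G_\eta(u_r)-G_\eta(z_\eta)\le\langle u_r-z_\eta,\beta(u_r)\rangle\le0$.

By (3.9) there is $\theta\in(0,1)$ such that, for all large $n$,

$$|\rho_n/\rho_k-1|\le\eta\qquad(\theta n<k\le n).$$

Fix such an $n$, and put $u=u_{\rho_n}$ and $u^*=-\beta(u)/\rho_n\in Tu$. For these $k$ we have $\beta(u)\le(\rho_n/\rho_k)(Ju-Jx)$, that is,

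$$Ju+r_ku^*\ge\alpha_kJx+(1-\alpha_k)Ju.$$

Subtract this from (3.8) and test with $(y_k-u)^+$. Order monotonicity gives

$$\big\langle(y_k-u)^+,Jy_k-\zeta_k\big\rangle\le0,\qquad\zeta_k=\alpha_kJu+(1-\alpha_k)Jy_{k-1}.$$

We now use a one-sided form of [14, Lemma 3.2]. The functional $H(\xi)=D(u,u\vee J^{-1}\xi)$ is convex on $L^q$, has gradient $(J^{-1}\xi-u)^+$, and vanishes at $Ju$. Therefore

$$H(Jy_k)\le H(\zeta_k)\le(1-\alpha_k)H(Jy_{k-1}).$$

Iteration gives

$$D(u,u\vee y_n)=O\Big(\exp\Big(-\sum_{\theta n<k\le n}\alpha_k\Big)\Big).$$

By (3.9), this decays faster than every power of $n$. Hence $\sum_n\|(y_n-u_{\rho_n})^+\|<\infty$, and Lemma 3.3 yields

$$\limsup_{l\to\infty}\Big\|\sup_{n\ge l}(y_n-Px)^+\Big\|\le\|z_\eta-Px\|.$$

Finally, $(1-\eta)G(z_\eta)\le(1+\eta)G(Px)$, so (2.6) shows that $z_\eta\to Px$ as $\eta\to0$. Reflection treats the negative parts. □

## 4. Upcrossing and jump inequalities

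We now prove the main theorem.

**Theorem 4.1.** *Let $1<p<\infty$, and let $T\subset L^p\times L^q$ be a maximal monotone Dirichlet operator with $T^{-1}0\ne\emptyset$. For all $x\in L^p$ and $\varepsilon>0$, the family $(J_rx)$ satisfies*

$$\int_{\mathbb R}\big(j(a+\varepsilon)-j(a)\big)\int_\Omega U^\pm(a,a+\varepsilon)\,d\mu\,da\le D(Px,x).\tag{4.1}$$

*Moreover, with $s=\max\{2,p\}$ and $\kappa=\|x\|+\|Px\|$,*

$$\|\varepsilon N_\varepsilon^{1/s}\|\le C_p\kappa,\qquad\mu\{V_\sigma>t\}\le C_{p,\sigma}(\kappa/t)^p\quad(\sigma>s,\ t>0).\tag{4.2}$$

*Proof.* Fix parameters $r_1>\dots>r_n>0$ and a set $S\subset\Omega$ of finite measure. Apply Lemma 3.1 with

$$\eta=0,\quad w_0=Px,\quad\lambda_0=0,\quad\lambda_k=1/r_k,\quad\gamma(t)=j(t-\varepsilon1_S)-Jx.$$

Put $v_k=J_{r_k}x$. The lemma gives $v_k\le w_k$. By (2.7),

$$\big\langle(w_k-v_k-\varepsilon)^+,\ Jv_k-Jx-\xi_k\big\rangle\ge0.$$

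On $\{w_k>v_k+\varepsilon\}$, however, $\xi_k\ge j(w_k-\varepsilon)-Jx>Jv_k-Jx$. So this set is null, and

$$v_k\le w_k\le v_k+\varepsilon\qquad(1\le k\le n).$$

An upcrossing for increasing $r$ is a downcrossing for increasing $k$. On $S$ we have $(\beta-\gamma)(t)=j(t)-j(t-\varepsilon)$. Thus Lemma 2.2(1) and (3.3) give, for this finite family of resolvents,

$$\int_SI_\varepsilon^+\,d\mu\le G(Px)-G(w_n)\le D(Px,x).$$

Let $S$ increase to $\Omega$, and let the finite set increase to the whole parameter set. This proves (4.1) for $U^+$, and reflection proves it for $U^-$.

Let $M=\sup_r|J_rx|$. Theorem 3.4 gives $\|M\|\le C\kappa$. Lemma 2.2(2) and (4.1), applied with $\varepsilon/2$, give

$$\int M^{p-s}\varepsilon^sN_\varepsilon\,d\mu\le CD(Px,x)\le C\kappa^p.\tag{4.3}$$

Now (4.2) follows from Lemma 2.3. □

If $0\in T0$, then (2.6) with $w=0$ gives $\|Px\|\le\|x\|$, so that $\kappa\le2\|x\|$.

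**Proposition 4.2.** *For every $p$, the constants in (3.6) and (4.1) are best possible, and the exponent $s$ in the first inequality of (4.2) cannot be decreased. This is so already for subdifferentials of nonlinear Dirichlet forms on finite spaces.*

*Proof.* Let $\Omega$ be finite, and let $f_1,\dots,f_n\ge0$ be finite-valued nonlinear Dirichlet forms vanishing at $0$. Let $v_k$ minimize $G$ on $\{f_1=\dots=f_k=0\}$, with $v_0=x$. For $K\ge1$, take $T=\partial\sum_iK^{-2i}f_i$. Then $Px=v_n$.

The point $v=J_{K^{2k+1}}x$ minimizes $G+\sum_iK^{2k+1-2i}f_i$. Comparison with $v_k$ gives

$$G(v)+K\sum_{i\le k}f_i(v)\le G(v_k)+O(1/K).$$

Thus $v\to v_k$ as $K\to\infty$. The numbers of jumps and crossings are lower semicontinuous. Hence any improvement of our inequalities would also hold for the sequence $(v_k)$.

*Martingales.* Let $\mu$ be a probability measure, and let $E_k$ be the conditional expectations for a decreasing sequence of fields. Take $f_k(u)=\|u-E_ku\|_2^2$, which is a nonnegative combination of squared differences. Then $Jv_k=E_kJx$. In this case (3.6) is Doob's inequality in $L^q$ with its best constant $p$.

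Next, let $(Jv_k)$ be, in reversed time, the symmetric random walk of $n$ steps $\pm n^{-1/2}$ starting at $3$. By Kolmogorov's inequality it stays in $[1,5]$ with probability at least $3/4$. On that event $N_{cn^{-1/2}}(v)\ge n$, while $\|x\|$ remains bounded. So the exponent cannot be less than $2$.

Now start the walk at $0$, so that $Px=0$, and suppose that (4.1) holds with a factor $c_1$ on the right. Donsker's theorem and Fatou's lemma give, for Brownian motion $W$ on $[0,1]$,

$$\int_{\mathbb R}\big(j(a+\varepsilon)-j(a)\big)\,\mathbb E\,U_W^-\big(j(a),j(a+\varepsilon)\big)\,da\le\frac{c_1}q\,\mathbb E|W_1|^q.$$

By Lévy's downcrossing theorem and Tanaka's formula [24, Chapter VI], $\delta\,\mathbb E\,U_W^-(b,b+\delta)\to\mathbb E(W_1-|b|)^+$ as $\delta\downarrow0$. Since

$$\int_{\mathbb R}\mathbb E(W_1-|a|^{p-1})^+\,da=\frac1q\,\mathbb E|W_1|^q,$$

Fatou's lemma gives $c_1\ge1$.

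*A nonlinear example.* Let $\Omega=\{a,b\}$ with masses $1$ and $\nu=(2n)^{p-1}-n^{p-1}$, and let $x=(2n,0)$. Use the $2n$ functions

$$f_{2i-1}(u)=\big(u(a)-u(b)-(n-i)\big)^+,\qquad f_{2i}(u)=\big(u(a)-(n-i)\big)^+\qquad(1\le i\le n).$$

Clearly $v_{2i}=(n-i,0)$. Also $v_{2i-1}=(n-i+1,1)$. Indeed, this point is feasible and satisfies the Kuhn–Tucker conditions. The constraint $u(a)-u(b)\le n-i$ has multiplier $\nu$. The constraint $u(a)\le n-i+1$, present when $i\ge2$, has multiplier $n^{p-1}-(n-i+1)^{p-1}\ge0$.

Thus $v_k(b)$ alternates between $0$ and $1$, and $N_{1/2}\ge n$ at $b$. A jump inequality with exponent $\sigma$ would imply $\nu n^{p/\sigma}\le Cn^p$ for all $n$. Hence $\sigma\ge p$. □

In the last example, $\int U^+(1/3,2/3)\,d\mu\ge cn^p$, whereas $\|Jx\|_1=(2n)^{p-1}$. So Doob's $L^1$ bound for the upcrossings of a single interval does not extend to nonlinear resolvents, although (4.1) holds with the martingale constant.

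## 5. Applications

We first consider convex minimization. For $T=\partial f$, the proximal step in (1.1) is

$$y_n=\operatorname*{arg\,min}_y\{r_nf(y)+D(y,x_n)\}.$$

**Theorem 5.1.** *Let $f:L^p\to(-\infty,\infty]$ be proper, lower semicontinuous, convex and submodular, and suppose that it has a minimizer. Assume (3.7) and, for some $K\ge1$,*

$$\rho_{n-1}\le\rho_n\le(1+K\alpha_n)\rho_{n-1}\qquad(n\ge2).\tag{5.1}$$

*Then $(x_n)$ and $(y_n)$ converge dominatedly to $Px$. If $f$ is a nonlinear Dirichlet form, then $(y_n)$ satisfies both inequalities in (4.2), with constants depending also on $K$.*

Here one may take $\alpha_n=n^{-a}$ and $r_n=n^b$, where $0<a\le1$ and $b>-a$.

*Proof.* We may assume that $\min f=0$. Constants may depend on $p$ and $K$. Put $\Delta=D(Px,x)$ and $\psi(t)=\min(tf+G)$. The minimum is attained at $J_tx$, the function $\psi$ is nondecreasing with values in $[0,\Delta]$, and

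$$tf(v)+G(v)-\psi(t)\ge D(v,J_tx).\tag{5.2}$$

*Step 1: blocks.* Let $L=(2C_0)^K$ and $\Lambda=2L(1+K)$. Put $n_1=1$, and let $n_{k+1}$ be the first index with $\rho_{n_{k+1}}\ge L\rho_{n_k}$. Write

$$t_k=\rho_{n_k},\quad t_0=t_1/L,\quad v_k=J_{t_k}x,\quad\delta_k=\psi(t_k)-\psi(t_{k-1}).$$

Then $\sum_k\delta_k\le\Delta$. By (5.1), $t_{k+1}\le L(1+K)t_k$ and

$$\pi_k:=\prod_{n_k<n\le n_{k+1}}(1-\alpha_n)\le L^{-1/K}=\frac1{2C_0}.$$

On the block $B_k=\{n_k,\dots,n_{k+1}\}$ define

$$\mathcal E_n=\rho_nf+G-\psi(t_{k-1}),\qquad\tau_n=\rho_n-t_{k-1}.$$

By (5.2), $\mathcal E_n(v)\ge D(v,v_{k-1})$, and $\mathcal E_n(v)/\tau_n$ is nonincreasing in $n\in B_k$ for each $v$. Any two of the numbers $\tau_n$, $n\in B_k$, have ratio at most $\Lambda$. Since $\mathcal E_{n_k}(v_k)=\delta_k$, it follows that

$$D(v_k,v_{k-1})\le\delta_k,\qquad\mathcal E_n(v_k)\le\Lambda\delta_k\quad(n\in B_k).\tag{5.3}$$

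*Step 2: summability at the ends of the blocks.* With $\mathcal E_n$ referring to $B_k$, put

$$a_k=D(v_k,y_{n_k}),\qquad b_k=\mathcal E_{n_k}(y_{n_k}),\qquad e_k=\mathcal E_{n_{k+1}}(y_{n_{k+1}}).$$

Since $\alpha_1=1$, we have $a_1=0$ and $b_1=\delta_1$. Also $b_{k+1}\le e_k$.

For $n_k<n\le n_{k+1}$ and $v\in\operatorname{dom}f$, the subgradient inequality, (3.8) and (2.1) give

$$\alpha_n\big(\mathcal E_n(y_n)-\mathcal E_n(v)\big)+D(v,y_n)\le(1-\alpha_n)D(v,y_{n-1}).\tag{5.4}$$

Taking $v=y_{n-1}$ shows that $\mathcal E_n(y_n)/\tau_n$ is nonincreasing on $B_k$. Hence $\mathcal E_n(y_n)\ge e_k/\Lambda$. Taking $v=v_k$, using (5.3) and iterating over the block, we obtain

$$(1-\pi_k)\frac{e_k}\Lambda+D(v_k,y_{n_{k+1}})\le\pi_ka_k+\Lambda\delta_k.\tag{5.5}$$

By (2.3) and (5.3),

$$a_{k+1}\le\tfrac12a_k+C_0(\delta_{k+1}+\Lambda\delta_k).$$

Summing this inequality and then (5.5) gives

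$$\sum_k(a_k+b_k)\le C\Delta.\tag{5.6}$$

*Step 3: oscillation inside a block.* Let $\varepsilon=\infty$ or, if $f$ is a nonlinear Dirichlet form, let $\varepsilon\in(0,\infty]$. Define the play sequence on $B_k$ by

$$w_{n_k}=y_{n_k},\qquad w_n=(w_{n-1}\vee y_n)\wedge(y_n+\varepsilon).$$

Then $y_n\le w_n\le y_n+\varepsilon$. Put $h=(y_n-w_{n-1})^+$, $w'=w_{n-1}+h$ and $h'=(w'-y_n-\varepsilon)^+$, so that $w_n=w'-h'$. By (2.8),

$$\begin{aligned}
f(w')-f(w_{n-1})&\le f(y_n)-f(y_n-h)\le\langle h,y_n^*\rangle,\\
f(w_n)-f(w')&\le f(y_n)-f(y_n+h')\le-\langle h',y_n^*\rangle.
\end{aligned}$$

In particular, $f(w_n)$ is finite by induction.

Where $w_n>w_{n-1}$, we have $y_n=w_n>y_{n-1}$. Where $w_n<w_{n-1}$, we have $y_n=w_n-\varepsilon<y_{n-1}$. Thus $\langle w_n-w_{n-1},Jy_{n-1}-Jy_n\rangle\le0$, and (3.8) gives

$$\rho_n\big(f(w_n)-f(w_{n-1})\big)+\langle w_n-w_{n-1},Jy_n-Jx\rangle\le0.$$

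The pointwise inequality (3.4) applies with $\eta=0$, $\xi=Jy_n-Jx$ and $\gamma(t)=j(t-\varepsilon)-Jx$. It yields

$$\mathcal E_n(w_n)+\Gamma_n\le\mathcal E_n(w_{n-1}),\qquad\Gamma_n=\int_\Omega\int_{w_n}^{w_n\vee w_{n-1}}\big(j(t)-j(t-\varepsilon)\big)\,dt\,d\mu.$$

When $\varepsilon=\infty$, the sequence $(w_n)$ never decreases, and the same holds with $\Gamma_n=0$. Dividing by $\tau_n$ and summing, we find

$$D(w_{n_{k+1}},v_{k-1})+\sum_{n_k<n\le n_{k+1}}\Gamma_n\le\Lambda b_k.\tag{5.7}$$

*Step 4: convergence.* For $\varepsilon=\infty$, the function $w_{n_{k+1}}$ is $\max_{B_k}y_n$. So (5.6), (5.7) and reflection give

$$\sum_k\Big(D\big(\max_{B_k}y_n,v_{k-1}\big)+D\big(\min_{B_k}y_n,v_{k-1}\big)\Big)\le C\Delta.$$

By Theorem 3.4, $v_k\to Px$ dominatedly. It follows from (2.2) that $y_n\to Px$ almost everywhere. By (2.3), the function $M=\sup_n|y_n|\vee\sup_r|J_rx|$ satisfies $\|M\|\le C\kappa$, where $r$ ranges over the $t_k$. This proves the first assertion.

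*Step 5: jumps.* Let $f$ be a nonlinear Dirichlet form and $0<\varepsilon<\infty$. Lemma 2.2, (5.6), (5.7) and reflection give

$$\sum_k\int M^{p-s}\varepsilon^sN_\varepsilon(y|_{B_k})\,d\mu\le C\Delta.\tag{5.8}$$

Cut each jump of $(y_n)$ which is not contained in one block at the first and last indices $n_k$ that it contains. If the jump exceeds $5\varepsilon$, then an outer piece exceeds $\varepsilon$ or the middle piece exceeds $3\varepsilon$. Therefore

$$N_{5\varepsilon}(y)\le\sum_kN_\varepsilon(y|_{B_k})+N_\varepsilon(v)+2\,\#\{k:|y_{n_k}-v_k|>\varepsilon\}.$$

Multiply by $M^{p-s}\varepsilon^s$ and integrate. The first term is controlled by (5.8). The second is controlled by (4.3), which remains true for a larger $M$ because $p\le s$. The third is at most $C\sum_ka_k$ by (2.4). Hence

$$\int M^{p-s}\varepsilon^sN_{5\varepsilon}(y)\,d\mu\le C\Delta\le C\kappa^p,$$

and Lemma 2.3 completes the proof. □

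For instance, take $p=2$ and let $f$ be the total variation on $L^2(\mathbb R^d)$. Then $J_rx$ is the total variation regularization of $x$ with parameter $r$. It tends to $x$ almost everywhere as $r\to0$, and its whole path satisfies $\varepsilon^2\int N_\varepsilon\le C\|x\|_2^2$ with $C$ independent of $d$.

We finally consider variational inequalities.

**Theorem 5.2.** *Let $X\subset L^p$ be nonempty, closed, convex and stable under $\vee$ and $\wedge$. Let $A:X\to L^q$ be hemicontinuous, with $\langle(u-v)^+,Au-Av\rangle\ge0$ for all $u,v\in X$. Suppose that*

$$Z=\{z\in X:\langle v-z,Az\rangle\ge0\text{ for all }v\in X\}$$

*is nonempty. In (1.1), let $y_n\in X$ be determined by*

$$\langle v-y_n,\ r_nAy_n+Jy_n-Jx_n\rangle\ge0\qquad(v\in X).$$

*If (3.7) and (3.9) hold, then $(x_n)$ and $(y_n)$ converge dominatedly to the generalized projection of $x$ onto $Z$.*

*Proof.* Interchanging $u$ and $v$ and adding shows that $A$ is monotone. Let $\iota_X$ be the indicator function of $X$. By Rockafellar [26], $T=A+\partial\iota_X$ is maximal monotone. Its zero set is $Z$, and $y_n=J_{r_n}x_n$. Since $\iota_X$ is submodular, $T$ is order monotone, and Theorem 3.5 applies. □
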